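# The exact range of the memory parameter in an accelerated algorithm for split generalized mixed equilibrium and nonspreading fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso, Oyewole, Okeke and Mewomo used an accelerated Mann–viscosity algorithm to find a fixed point of a nonspreading mapping which solves a monotone split generalized mixed equilibrium problem in real Hilbert spaces. Their strong convergence theorem needs summable memory parameters $\beta_n\le\alpha_n^4$ and an a priori bound on the residuals. We remove these requirements and determine how much memory the algorithm tolerates. Suppose that a common solution exists, that the viscosity weights tend to zero and are not summable, and that the stepsizes, Mann weights and resolvent parameters stay away from zero. Let $\beta\in(0,1)$, $\rho>0$, $w\in(0,1)$ and $r\in(0,2\theta)$ be upper bounds for the memory parameters, normalized stepsizes, Mann weights and resolvent parameters, where $\theta$ is the inverse strong monotonicity constant. Strong convergence holds for all such problems and parameter sequences if and only if
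$$\rho\Big[1+\beta^2\Big(\frac{w}{1-w}+\frac{r}{2\theta-r}\Big)\Big]\le 2(1-\beta)^3 .$$
The memory parameters may vary arbitrarily in $[0,\beta]$, and no operator norm is needed. When the inequality fails, constant parameters already fail on a finite-dimensional problem.

**Keywords:** split generalized mixed equilibrium, nonspreading mapping, conjugate gradient direction, viscosity method, strong convergence, sharp parameter condition

**MSC:** 47J25, 47H09, 65K15, 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given a bifunction $\Theta:C\times C\to\mathbb R$, a mapping $h:C\to H$ and a proper convex lower semicontinuous function $\phi:C\to\mathbb R\cup\{+\infty\}$, the generalized mixed equilibrium problem asks for $x\in C$ with $\phi(x)<\infty$ and
$$\Theta(x,y)+\langle hx,y-x\rangle+\phi(y)-\phi(x)\ge0,\qquad\forall y\in C. \tag{1}$$
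We write $GMEP(\Theta,h,\phi)$ for its solution set. The case $h=0$, $\phi=0$ is the equilibrium problem of Blum and Oettli [1].

Two such problems, posed on $C\subset H_1$ and $Q\subset H_2$, can be coupled by a bounded linear operator $A:H_1\to H_2$, as in the split feasibility problem of Censor and Elfving [2]. This gives the split generalized mixed equilibrium problem, with solution set
$$\Omega=\{x\in GMEP(\Theta_1,h_1,\phi): Ax\in GMEP(\Theta_2,h_2,\varphi)\}.$$
Following Kohsaka and Takahashi [3], a mapping $S$ is *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|Sy-x\|^2 \tag{2}$$
on its domain. Such a mapping may be discontinuous. We look for a point of $\Gamma=\Omega\cap F(S)$, where $F(S)$ is the fixed point set of $S$.

Strong convergence is commonly obtained with the viscosity method of Moudafi [4]. To speed up iterations of this kind, Iiduka and Yamada [5] added to the search direction a multiple $\beta_n$ of the previous direction, as in the conjugate gradient method. We call $\beta_n$ the *memory parameter*. The device was applied to the Halpern iteration by Sakurai and Iiduka [6], to the Mann iteration by Dong and Yuan [7], and to families of cutters by Prangprakhon and Nimana [8]. These results require $\beta_n\to0$, and [5, 7, 8] also assume that a sequence produced by the algorithm is bounded.

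In 2018, Jolaoso, Oyewole, Okeke and Mewomo [9] combined this direction with viscosity weights $\alpha_n$ and a self-adaptive stepsize of the type used in [10]. Their main result [9, Theorem 3.6] asserts strong convergence to a point of $\Gamma$ under conditions which include
$$\sum_n\beta_n<\infty,\qquad \beta_n\le\alpha_n^4,\qquad \{(I-T_{r_n})Ax_n\}\text{ is bounded}, \tag{3}$$
where $T_r$ is the resolvent of the problem in $H_2$. Under (3), the memory term is a negligible perturbation.

More is known about inertial methods, which add a multiple of $x_n-x_{n-1}$ instead. In strongly convergent versions this term is usually required to be $o(\alpha_n)$; see, for instance, [11]. Maulén, Fierro and Peypouquet [12] and Cortild and Peypouquet [13] allow nonvanishing inertia. They obtain weak convergence for quasi-nonexpansive mappings and strong convergence for quasi-contractions. In [13] the inertia is nondecreasing and obeys a strict inequality, whose tightness is tested numerically on plane rotations. These results do not cover the algorithm of [9], whose direction remembers the split step but not the resolvent and Mann steps. A memory of that kind occurs in Adam-type methods, for which Alacaoglu, Malitsky, Mertikopoulos and Cevher [14] proved regret bounds with constant memory, on compact sets and with vanishing stepsizes.

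Our aim is to find the true range of $\beta_n$ in the algorithm of [9], read as explained in Remark 3.3. Under the assumptions on the data in Assumption 3.1 and the usual control conditions (A1) and (A2) below, we prove the following.

1. Condition (3) can be replaced by a condition on the parameters alone, which allows nonvanishing and nonmonotone $\beta_n$ (Theorem 3.9).
2. In terms of upper bounds $\beta,\rho,w,r$ on the parameters, the inequality in the abstract is necessary and sufficient for convergence on all problems. The case of equality is included (Theorem 3.10).
3. If the normalized stepsizes are bounded by some $\rho<2$, all of (3) can be replaced by $\beta_n\to0$ (Corollary 3.11).

To the best of our knowledge, these are the first convergence results for this algorithm with nonvanishing memory. They concern convergence only, and we make no claim about speed.

Several ideas in the proofs are borrowed. We split $\langle d_n,x_n-p\rangle$ as in [14, Lemma 1], use tail sums of products of the $\beta_n$ as Attouch and Cabot [15] do, and select indices in the spirit of Maingé [16]. The counterexample starts from plane rotations, as in [13]. The main additional ingredients are a variance estimate for the direction, an argument for the case of equality, and a Fejér kernel construction which makes the extremal rotations nonspreading.

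## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For $x,u,y,v\in H$, put
$$\begin{aligned}\mathcal N(x,u;y,v)&=\|u-y\|^2+\|v-x\|^2-2\|u-v\|^2\\&=\|x-y\|^2-\|u-v\|^2+2\langle x-u,y-v\rangle .\end{aligned}\tag{4}$$
Thus (2) says that $\mathcal N(x,Sx;y,Sy)\ge0$. The first lemma is well known.

**Lemma 2.1.** *Let $S:C\to C$ be nonspreading with $F(S)\neq\emptyset$. Then $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(S)$, and $F(S)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup x$ and $z_n-Sz_n\to0$, then $x\in F(S)$.*

*Proof.* The inequality is (2) with $y=p$, and the fixed point set of a quasi-nonexpansive mapping is closed and convex. In the last statement, (4) gives $\|z_n-Sx\|^2\le\|z_n-x\|^2+o(1)$. Expanding the left side around $x$ and letting $n\to\infty$ yields $\|x-Sx\|^2\le0$. $\square$

**Assumption 2.2.** The bifunction $\Theta:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

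- (L1) $\Theta(x,x)=0$;
- (L2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (L3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (L4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

If $h$ is monotone and continuous, then $\Theta^h(x,y)=\Theta(x,y)+\langle hx,y-x\rangle$ also satisfies Assumption 2.2.

**Lemma 2.3** ([17, 18]; see also [9, Lemma 2.4]). *Let $\Theta$ satisfy Assumption 2.2, let $\phi$ be proper, convex and lower semicontinuous on $C$, and let $r>0$. For each $x\in H$ there is exactly one $z=T_r^{\Theta,\phi}x\in C$ with $\phi(z)<\infty$ and*
$$\Theta(z,y)+\phi(y)-\phi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $T=T_r^{\Theta,\phi}$ is firmly nonexpansive, that is, $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$. Its fixed point set is the closed convex set $GMEP(\Theta,0,\phi)$.*

By definition, $p\in GMEP(\Theta,h,\phi)$ if and only if $p=T_r^{\Theta,\phi}(p-rhp)$. The next lemma is the usual Minty argument.

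**Lemma 2.4.** *Let $\Theta,\phi$ be as in Lemma 2.3, and let $h:H\to H$ be monotone and Lipschitz. Suppose that $\inf r_n>0$, $z_n=T_{r_n}^{\Theta,\phi}(y_n-r_nhy_n)$, $y_n-z_n\to0$ and $z_n\rightharpoonup x$. Then $x\in GMEP(\Theta,h,\phi)$.*

*Proof.* Put $\varepsilon_n=(y_n-z_n)/r_n+hz_n-hy_n$, so that $\varepsilon_n\to0$. For $y\in C$ with $\phi(y)<\infty$, the definition of $z_n$ and (L2) for $\Theta^h$ give
$$\Theta^h(y,z_n)+\phi(z_n)\le\phi(y)-\langle\varepsilon_n,y-z_n\rangle .$$
By weak lower semicontinuity, $\Theta^h(y,x)+\phi(x)\le\phi(y)$. In particular $\phi(x)<\infty$. Applying this inequality to $y_t=ty+(1-t)x$, $0<t<1$, we get
$$0=\Theta^h(y_t,y_t)\le t\,\Theta^h(y_t,y)+(1-t)t\,(\phi(y)-\phi(x)).$$
Divide by $t$, let $t\downarrow0$ and use (L3). $\square$

The last lemma is needed only for the counterexample. Its proof follows the classical proof of Kirszbraun's theorem; compare Minty [19].

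**Lemma 2.5.** *Let $H$ be finite-dimensional and $\emptyset\ne E\subset H$. Every nonspreading mapping $S:E\to H$ has a nonspreading extension to $H$.*

*Proof.* By Zorn's lemma, it suffices to extend $S$ to one further point $x$. We need $y\in H$ such that
$$\psi_e(y):=2\|y-Se\|^2-\|y-e\|^2-\|x-Se\|^2\le0,\qquad\forall e\in E.$$
Each $\psi_e$ is $\|y\|^2$ plus an affine function, so its sublevel sets are compact. It is therefore enough to treat finitely many points $e_1,\dots,e_m$.

Let $y$ minimize $\max_i\psi_{e_i}$. By the optimality condition, there are convex weights $\lambda_i$, supported on the active indices, such that $y$ minimizes $\sum_i\lambda_i\psi_{e_i}$. Put
$$\bar e=\sum\lambda_ie_i,\quad \bar s=\sum\lambda_iSe_i,\quad V_e=\sum\lambda_i\|e_i-\bar e\|^2,\quad V_s=\sum\lambda_i\|Se_i-\bar s\|^2 .$$
Averaging (2) with weights $\lambda_i\lambda_j$ gives $V_s\le V_e+\|\bar s-\bar e\|^2$. Hence
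$$\max_i\psi_{e_i}(y)\le\sum_i\lambda_i\psi_{e_i}(\bar s)=V_s-V_e-\|\bar s-\bar e\|^2-\|x-\bar s\|^2\le0.\qquad\square$$

## 3 Main results

We first fix the data of the problem.

**Assumption 3.1.**

- (i) $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear.
- (ii) $\Theta_1$ and $\Theta_2$ satisfy Assumption 2.2 on $C$ and $Q$. The functions $\phi$ and $\varphi$ are proper, convex and lower semicontinuous on $C$ and $Q$.
- (iii) $h_2:Q\to H_2$ is monotone and continuous. The mapping $h_1:H_1\to H_1$ is $\theta$-inverse strongly monotone: $\langle h_1x-h_1y,x-y\rangle\ge\theta\|h_1x-h_1y\|^2$ with $\theta>0$. We allow $\theta=\infty$, which means $h_1=0$ and $r/(2\theta-r)=0$.
- (iv) $S:C\to C$ is nonspreading and $\Gamma=\Omega\cap F(S)\ne\emptyset$.
- (v) $D,f:H_1\to H_1$ are Lipschitz, $\xi>0$, and $G=D-\xi f$ is strongly monotone with constant $\mu>0$.

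Condition (v) holds when $D$ is a strongly positive bounded linear operator with coefficient $\bar\gamma$, $f$ is a $k$-contraction and $\xi k<\bar\gamma$. The set $\Gamma$ is closed and convex. Hence there is a unique $p\in\Gamma$ such that
$$\langle Gp,x-p\rangle\ge0,\qquad\forall x\in\Gamma. \tag{5}$$
Equivalently, $p=P_\Gamma(I-D+\xi f)p$, where $P_\Gamma$ is the metric projection. We write $J_r=T_r^{\Theta_1,\phi}$ and $T_r=T_r^{\Theta_2^{h_2},\varphi}$.

**Algorithm 3.2.** Choose any $x_1,d_0\in H_1$. For $n\ge1$, take $\alpha_n\in[0,1]$, $\beta_n\ge0$, $\rho_n>0$, $w_n\in(0,1)$ and $r_n\in(0,2\theta)$, and compute
$$\begin{cases}R_n=(I-T_{r_n})Ax_n,\\ d_n=\gamma_nA^*R_n+\beta_nd_{n-1},\\ y_n=x_n-d_n,\\ z_n=J_{r_n}(y_n-r_nh_1y_n),\\ v_n=(1-w_n)z_n+w_nSz_n,\\ x_{n+1}=\alpha_n\xi f(x_n)+(I-\alpha_nD)v_n,\end{cases}\tag{6}$$
where the stepsize $\gamma_n>0$ satisfies
$$\gamma_n\|A^*R_n\|^2\le\rho_n\|R_n\|^2. \tag{7}$$

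We call $\rho_n$ the normalized stepsize. All parameters may depend on the iterates; our hypotheses refer to the values actually used.

**Remark 3.3.** Scheme (6) is [9, Algorithm 3.1] with $d_n=-\lambda m_{n+1}$. The parameter $\lambda$ of that paper cancels, and its initialization is $d_0=\gamma_1A^*R_1$. We make three points explicit.

First, in [9] the mapping $h_1$ occurs both in the resolvent and in the forward step. We count it once, so that the fixed points of this step solve (1), and we define it on $H_1$ because $y_n$ need not lie in $C$. Second, $\theta$ is the constant of $h_1$. Third, the proof in [9] uses that $\gamma_n$ stays away from both ends of its interval and that $r_n$ stays away from $2\theta$; see (32), (34) and (38) there. We state such margins as hypotheses, expressing the upper margin on $\gamma_n$ through $\rho_n$.

**Lemma 3.4.** *We have*
$$\langle A^*R_n,x_n-p\rangle\ge\|R_n\|^2. \tag{8}$$
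*Consequently the rule*
$$\gamma_n=\rho_n\frac{\|R_n\|^2}{\|A^*R_n\|^2}\ \text{ if }R_n\ne0,\qquad \gamma_n=\rho_n\ \text{ otherwise}, \tag{9}$$
*is well defined, satisfies (7), and gives $\gamma_n\ge\rho_n/\max\{1,\|A\|^2\}$.*

*Proof.* The mapping $I-T_{r_n}$ is firmly nonexpansive and vanishes at $Ap$. This gives (8), so $R_n\ne0$ implies $A^*R_n\neq0$. The lower bound follows from $\|A^*R_n\|\le\|A\|\|R_n\|$. $\square$

To state our condition on the memory, put
$$\sigma_n=\frac{r_n}{2\theta-r_n}+\frac{w_n}{1-w_n},\qquad \tau_n=\sum_{k=1}^\infty\beta_{n+1}\cdots\beta_{n+k},\qquad K_n=(1+\tau_n)^2+\sigma_n\tau_n^2,$$
$$L_0=\rho_1,\qquad L_n=\rho_n+\beta_nL_{n-1}.$$
Here $L_n$ measures the past steps accumulated in $d_n$, and $\tau_n$ is the total weight with which $d_n$ will be reused.

**Assumption 3.5.**

- (A1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (A2) The sequences $\gamma_n,\rho_n,r_n,w_n$ are bounded away from zero, $\sup w_n<1$ and $\sup r_n<2\theta$.
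- (A3) $\tau_n<\infty$ and $K_nL_n\le2$ for all $n\ge1$, and $\inf_n(\beta_n+2-K_nL_n)>0$.

Assumptions 3.1 and 3.5 are in force up to the end of the proof of Theorem 3.9. With $\underline\rho=\inf\rho_n$, they imply that $\sigma_n$ and $\tau_n$ are bounded and that
$$\underline\rho\le L_n\le2,\qquad \tau_nL_n\le\frac{2\tau_n}{(1+\tau_n)^2}\le\frac12. \tag{10}$$
Define
$$q_0=\frac{\|d_0\|^2}{L_0},\qquad q_n=\gamma_n\|R_n\|^2+\beta_nq_{n-1},\qquad b_n=\frac{d_n}{L_n},\qquad V_n=q_n-L_n\|b_n\|^2.$$
We split $y_n-v_n=e_{n,1}+e_{n,2}+e_{n,3}$, where
$$e_{n,1}=r_n(h_1y_n-h_1p),\qquad e_{n,2}=y_n-z_n-e_{n,1},\qquad e_{n,3}=w_n(z_n-Sz_n),$$
and attach to these vectors the weights
$$s_{n,1}=\frac{r_n}{2\theta-r_n},\qquad s_{n,2}=1,\qquad s_{n,3}=\frac{w_n}{1-w_n}.$$
If $\theta=\infty$, the index $i=1$ is omitted from all sums over $i$. Finally, let
$$\Phi_n(x)=\|x-p\|^2+2\tau_n\big(q_n-\langle d_n,x-p\rangle\big),\qquad E_{n+1}=\Phi_n(x_{n+1})\qquad(n\ge1),$$
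$$\Delta_n=\sum_{i}\frac{\|e_{n,i}-s_{n,i}\tau_nd_n\|^2}{s_{n,i}}+2V_n+(2-K_nL_n)L_n\|b_n\|^2 .$$

**Lemma 3.6.** *For $n\ge1$ and $x\in H_1$,*
$$V_n\ge\beta_nL_{n-1}\|b_n-b_{n-1}\|^2, \tag{11}$$
$$\tfrac12\|x-p\|^2+\tau_nq_n\le\Phi_n(x)\le\tfrac32\|x-p\|^2+3\tau_nq_n. \tag{12}$$
*In particular, every term of $\Delta_n$ is nonnegative. Moreover, for $n\ge2$,*
$$\Phi_n(v_n)+\Delta_n\le E_n. \tag{13}$$

*Proof.* Put $u_n=\gamma_nA^*R_n/\rho_n$. By (7), $\rho_n\|u_n\|^2\le\gamma_n\|R_n\|^2$. The vector $b_n$ is the mean of $u_n$ and $b_{n-1}$ with weights $\rho_n$ and $\beta_nL_{n-1}$, whose sum is $L_n$. Therefore
$$L_n\|b_n\|^2=\rho_n\|u_n\|^2+\beta_nL_{n-1}\|b_{n-1}\|^2-\rho_n\|u_n-b_n\|^2-\beta_nL_{n-1}\|b_{n-1}-b_n\|^2 .$$
It follows that $V_n\ge\beta_nV_{n-1}+\beta_nL_{n-1}\|b_n-b_{n-1}\|^2$. Since $V_0=0$, induction gives (11).

In particular $\|d_n\|^2\le L_nq_n$. By (10),
$$2\tau_n|\langle d_n,x-p\rangle|\le\tfrac12\|x-p\|^2+2\tau_n^2L_nq_n\le\tfrac12\|x-p\|^2+\tau_nq_n,$$
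which proves (12).

By (8),
$$q_n-\langle d_n,x_n-p\rangle\le\beta_n\big(q_{n-1}-\langle d_{n-1},x_n-p\rangle\big).$$
Using $\tau_{n-1}=\beta_n(1+\tau_n)$ and then $x_n=y_n+d_n$, we obtain
$$\begin{aligned}E_n&\ge\|x_n-p\|^2+2(1+\tau_n)\big(q_n-\langle d_n,x_n-p\rangle\big)\\&=\Phi_n(y_n)+2q_n-(1+2\tau_n)\|d_n\|^2 .\end{aligned}\tag{14}$$
Next we use the inverse strong monotonicity of $h_1$, the firm nonexpansiveness of $J_{r_n}$ with $p=J_{r_n}(p-r_nh_1p)$, and Lemma 2.1. They give, respectively,
$$\begin{aligned}\|y_n-p-e_{n,1}\|^2&\le\|y_n-p\|^2-\|e_{n,1}\|^2/s_{n,1},\\ \|z_n-p\|^2&\le\|y_n-p-e_{n,1}\|^2-\|e_{n,2}\|^2,\\ \|v_n-p\|^2&\le\|z_n-p\|^2-\|e_{n,3}\|^2/s_{n,3}.\end{aligned}\tag{15}$$
Since $\sum_is_{n,i}=1+\sigma_n$, it follows that
$$\begin{aligned}\Phi_n(y_n)-\Phi_n(v_n)&\ge\sum_i\Big(\frac{\|e_{n,i}\|^2}{s_{n,i}}-2\tau_n\langle d_n,e_{n,i}\rangle\Big)\\&=\sum_i\frac{\|e_{n,i}-s_{n,i}\tau_nd_n\|^2}{s_{n,i}}-(1+\sigma_n)\tau_n^2\|d_n\|^2 .\end{aligned}$$
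Insert this into (14). The coefficient of $\|d_n\|^2$ becomes $-K_n$, and
$$2q_n-K_n\|d_n\|^2=2V_n+(2-K_nL_n)L_n\|b_n\|^2 .$$
This proves (13). $\square$

We now take the viscosity step into account. Put
$$W_n=\sqrt{1+E_n},\qquad \eta_n=\sqrt{q_n}+\|d_n\|+\sum_i\|e_{n,i}\|,\qquad c_n=L_n\big(1+(1+\sigma_n)\tau_n\big).$$
The sequence $c_n$ is bounded and $c_n\ge\underline\rho$.

**Lemma 3.7.** *There are a constant $M$ and real numbers $\Xi_n$ such that, for $n\ge2$:*

- (a) $\|x_n-p\|^2\le2E_n$, $\ \eta_n\le M(\|b_n\|+\sqrt{\Delta_n})$ *and* $\eta_n\le M\sqrt{E_n}$;
- (b) $\min\{\|b_n\|,\|b_n-b_{n-1}\|\}\le M\sqrt{\Delta_n}$;
- (c) $\|x_n-x_{n+1}-c_nb_n\|\le M(\sqrt{\Delta_n}+\alpha_nW_n)$;
- (d) $E_{n+1}\le M(\|x_n-p\|^2+\eta_n^2+\alpha_n^2W_n^2)$;
- (e) $E_{n+1}\le E_n-\Delta_n-\alpha_n\Xi_n$ *and* $|\Xi_n|\le MW_n^2$;
- (f) $\Xi_n\ge2\mu\|x_n-p\|^2+2\langle Gp,x_n-p\rangle-M(\eta_nW_n+\alpha_nW_n^2)$.

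*Proof.* All implied constants are independent of $n$. The definition of $\Delta_n$ gives $e_{n,i}=s_{n,i}\tau_nd_n+O(\sqrt{\Delta_n})$ and $q_n\le\Delta_n/2+2\|b_n\|^2$. Hence $\eta_n=O(\|b_n\|+\sqrt{\Delta_n})$ and
$$x_n-v_n=d_n+\sum_ie_{n,i}=c_nb_n+O(\sqrt{\Delta_n}). \tag{16}$$
By (12) and (13), $\|x_n-p\|^2\le2E_n$, $\|v_n-p\|^2\le2E_n$ and $\Delta_n\le E_n$. So (16) gives $\|b_n\|=O(\sqrt{E_n})$, and (a) follows.

By (A3), there is $\varepsilon>0$ such that for each $n$ either $2-K_nL_n\ge\varepsilon$ or $\beta_n\ge\varepsilon$. In the first case $\Delta_n\ge\varepsilon\underline\rho\|b_n\|^2$. In the second, $\Delta_n\ge\varepsilon\underline\rho\|b_n-b_{n-1}\|^2$ by (11). This proves (b).

Write $x_{n+1}=v_n+\alpha_ng_n$, where $g_n=\xi f(x_n)-Dv_n$. Then $\|g_n\|=O(W_n)$, so (c) follows from (16). Since $\|x_n-v_n\|\le\eta_n$, the upper bound in (12) gives (d).

Expanding the square, we find $E_{n+1}=\Phi_n(v_n)-\alpha_n\Xi_n$ with
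$$\Xi_n=-2\langle g_n,v_n-p-\tau_nd_n\rangle-\alpha_n\|g_n\|^2 .$$
Together with (13) and (a), this proves (e). Finally, $g_n=-Gx_n+O(\eta_n)$ and $v_n-p-\tau_nd_n=x_n-p+O(\eta_n)$. Therefore
$$\Xi_n=2\langle Gx_n,x_n-p\rangle+O(\eta_nW_n+\alpha_nW_n^2),$$
and (f) follows from the strong monotonicity of $G$. $\square$

When $K_nL_n=2$, the quantity $\Delta_n$ does not control $\eta_n$. The next lemma overcomes this. If $\Delta_j$ is small for many consecutive $j$, the iterates move along a nearly straight line, and their size then limits their speed.

**Lemma 3.8.** *Let $\mathcal I\subset\mathbb N$ be infinite, and suppose that*
$$\limsup_{n\in\mathcal I}\frac{W_{n-j}}{W_{n+1}}\le1\quad\text{for each fixed }j\ge0. \tag{17}$$
*Then $\eta_n=o(W_{n+1})$ along $\mathcal I$.*

*Proof.* Fix $N\ge1$. All limits are taken along $\mathcal I$, and letters refer to Lemma 3.7. By (e),
$$\sum_{j=n-N}^n\Delta_j\le W_{n-N}^2-W_{n+1}^2+M\sum_{j=n-N}^n\alpha_jW_j^2 .$$
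By (17) and (A1), it follows that
$$\delta_n:=M\max_{n-N\le j\le n}\sqrt{\Delta_j}=o(W_{n+1}).$$
For each large $n$, one of the following cases occurs.

*Case I: $\|b_j\|\le\delta_n$ for some $j$ with $n-N<j\le n$.* Take the largest such $j$. By (b), $\|b_k-b_{k-1}\|\le\delta_n$ for $j<k\le n$. Hence $\|b_n\|\le N\delta_n$.

*Case II: there is no such $j$.* By (b), $\|b_j-b_n\|\le N\delta_n$ for $n-N\le j\le n$. Summing (c), we get
$$x_{n-N}-x_{n+1}=\Big(\sum_{j=n-N}^nc_j\Big)b_n+o(W_{n+1}).$$
By (a) and (17), the left side has norm at most $3W_{n+1}$ for large $n$. Hence $(N+1)\underline\rho\|b_n\|\le(3+o(1))W_{n+1}$.

The two cases give
$$\limsup_{n\in\mathcal I}\frac{\|b_n\|}{W_{n+1}}\le\frac3{(N+1)\underline\rho}.$$
Since $N$ is arbitrary, $\|b_n\|=o(W_{n+1})$. Now apply (a). $\square$

**Theorem 3.9.** *Under Assumptions 3.1 and 3.5, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 3.2 converge strongly to the solution $p\in\Gamma$ of (5).*

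*Proof.* Letters again refer to Lemma 3.7.

*Step 1: $\{E_n\}$ is bounded.* Suppose not. Then
$$\mathcal I=\{n\ge2:E_{n+1}>\max_{2\le j\le n}E_j\}$$
is infinite, satisfies (17), and $W_{n+1}\to\infty$ along it. Lemma 3.8 gives $\eta_n=o(W_{n+1})$ along $\mathcal I$. For $n\in\mathcal I$, (e) forces $\Xi_n<0$. By (f), $\|x_n-p\|^2=o(W_{n+1}^2)$. Then (d) gives $E_{n+1}=o(1+E_{n+1})$, which is impossible.

*Step 2: choice of indices.* Let $\bar E=\limsup E_n$. We claim that for all $\delta>0$ and $n_0\ge2$ there is $n\ge n_0$ with $E_{n+1}>\bar E-\delta$ and $\Xi_n<\delta$.

Otherwise, by (e), for every $n\ge n_0$,
$$E_{n+1}>\bar E-\delta\quad\Longrightarrow\quad E_n\ge E_{n+1}+\delta\alpha_n>\bar E-\delta .$$
The premise holds for arbitrarily large $n$. Backward induction from such an $n$ gives $E_{n_0}\ge\delta\sum_{j=n_0}^n\alpha_j$, contradicting (A1).

Hence there is an infinite set $\mathcal I$ along which $E_{n+1}\to\bar E$ and $\limsup\Xi_n\le0$. Since $\{x_n\}$ is bounded, we may also assume that $x_n\rightharpoonup\bar x$ along $\mathcal I$.

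*Step 3: $\bar x\in\Gamma$.* The set $\mathcal I$ satisfies (17), so $\eta_n\to0$ along it. By (A2) and $\gamma_n\|R_n\|^2\le q_n$, we have along $\mathcal I$
$$R_n\to0,\qquad x_n-y_n\to0,\qquad y_n-z_n\to0,\qquad z_n-Sz_n\to0 .$$
Lemma 2.1 gives $\bar x\in F(S)$, and Lemma 2.4 gives $\bar x\in GMEP(\Theta_1,h_1,\phi)$. Also $T_{r_n}Ax_n=Ax_n-R_n\rightharpoonup A\bar x$. Lemma 2.4, with the bifunction $\Theta_2^{h_2}$ and $h=0$, gives $A\bar x\in GMEP(\Theta_2,h_2,\varphi)$.

*Step 4: conclusion.* By (5), $\langle Gp,x_n-p\rangle\to\langle Gp,\bar x-p\rangle\ge0$ along $\mathcal I$. So (f) yields $x_n\to p$ along $\mathcal I$, and (d) yields $\bar E=0$. By (a), $x_n\to p$ and $\eta_n\to0$ along the whole sequence. Hence $y_n\to p$ and $z_n\to p$. $\square$

We now determine the admissible upper bounds on the parameters exactly.

**Theorem 3.10.** *Let $\beta\in(0,1)$, $\rho>0$, $w\in(0,1)$, $\theta\in(0,\infty]$ and $r\in(0,2\theta)$. Put $\sigma=\frac r{2\theta-r}+\frac w{1-w}$, and consider the inequality*
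$$\rho\,(1+\sigma\beta^2)\le2(1-\beta)^3. \tag{18}$$

(i) *Suppose that (18), Assumption 3.1, (A1) and (A2) hold, and that*
$$0\le\beta_n\le\beta,\qquad\rho_n\le\rho,\qquad w_n\le w,\qquad r_n\le r\qquad(n\ge1).$$
*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to the solution of (5).*

(ii) *Suppose that (18) fails, and let $\{\alpha_n\}\subset[0,1]$ be any sequence. Then there are data satisfying Assumption 3.1, with $H_1=H_2$ finite-dimensional, $A=I$, $f=0$ and $D$ a positive multiple of $I$, and there is a point $x_1$, with the following property. Algorithm 3.2 with*
$$\beta_n=\beta,\qquad\gamma_n=\rho_n=\rho,\qquad w_n=w,\qquad r_n=r,\qquad d_0=\gamma_1A^*R_1$$
*produces bounded sequences $\{x_n\}$ and $\{R_n\}$ with $\inf_n\operatorname{dist}(x_n,\Gamma)>0$.*

*Proof.* Put
$$\tau=\frac\beta{1-\beta},\qquad L=\frac\rho{1-\beta},\qquad K=(1+\tau)^2+\sigma\tau^2=\frac{1+\sigma\beta^2}{(1-\beta)^2}.$$
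Then (18) is equivalent to $KL\le2$.

(i) Increasing $\rho_n$ preserves (7) and does not change the iterates, so we may take $\rho_n=\rho$. Clearly $\tau_n\le\tau$ and $K_n\le K$. By induction $L_n\le L$, and therefore
$$L_n\le\rho+\beta_nL=L(1-\beta+\beta_n).$$
Thus $K_nL_n\le2(1-\beta+\beta_n)\le2$ and $\beta_n+2-K_nL_n\ge2\beta-\beta_n\ge\beta$. So (A3) holds, and Theorem 3.9 applies.

(ii) Let $s_1=r/(2\theta-r)$. Since $KL>2$, we can choose $s_3<w/(1-w)$ so close to $w/(1-w)$ that, with $s=s_1+s_3$,
$$\chi:=(1+\tau)^2+s\tau^2-\frac2L>0,\qquad \kappa:=\frac w{s_3}-(1-w)\in(0,1).$$

*Step 1: a linear model in the plane.* Identify $\mathbb R^2$ with $\mathbb C$, and complex numbers with multiplication operators. Let $c=1+(1+s)\tau$. For small $t>0$ and $u\ge0$, define
$$a=\frac{it}{L+it},\qquad\zeta=e^{-ict},\qquad\Lambda_u=\frac{2+i(1-u)\tau t}{2+i(1+u)\tau t},$$
$$\Psi=\Lambda_{s_1}\Lambda_{s_3}\,\zeta^{-1}\Big(1-\frac{\rho a}{1-\beta\zeta^{-1}}\Big).$$
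As $t\to0$,
$$\log\Lambda_u=-iu\tau t-\tfrac12u\tau^2t^2+O(t^3),\qquad \frac{\rho a}{1-\beta\zeta^{-1}}=it+\Big(\frac1L-\tau c\Big)t^2+O(t^3).$$
Hence
$$\log\Psi=i\tau t+\Big(\frac12+\tau c-\frac1L-\frac{s\tau^2}2\Big)t^2+O(t^3),\qquad \operatorname{Re}\Psi=1+\frac\chi2t^2+O(t^3).$$
So $\operatorname{Re}\Psi>1$ for small $t>0$. Put
$$B_1=\frac{\Psi-1}r,\qquad B_2=\frac{it}{rL},\qquad h_1=\frac{1-\Lambda_{s_1}}r,\qquad S_0=1-\frac{1-\Lambda_{s_3}}w .$$
The operator $B_1$ is strongly monotone and $B_2$ is monotone. The bifunctions $\Theta_k(x,y)=\langle B_kx,y-x\rangle$, $k=1,2$, satisfy Assumption 2.2. With $\phi=\varphi=0$ and $h_2=0$, their resolvents are $J_r=1/\Psi$ and $T_r=1-a$.

For $u>0$ we have $\operatorname{Re}\frac1{1-\Lambda_u}=\frac{1+u}{2u}$. If $\theta<\infty$, this gives $\operatorname{Re}(1/h_1)=\theta$, so $h_1$ is $\theta$-inverse strongly monotone. If $\theta=\infty$, then $h_1=0$. The same identity gives $\operatorname{Re}\frac1{1-S_0}=\frac{1+\kappa}2$, that is,
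$$1-|S_0|^2=\kappa|1-S_0|^2. \tag{19}$$

Run (6) with these operators, $A=I$, $S_0$ in place of $S$, the constant parameters of (ii), and $\alpha_n=0$. With $\Pi=\Lambda_{s_1}\Lambda_{s_3}/\Psi$, the recursion is
$$\begin{pmatrix}x_{n+1}\\ d_n\end{pmatrix}=\begin{pmatrix}\Pi(1-\rho a)&-\Pi\beta\\ \rho a&\beta\end{pmatrix}\begin{pmatrix}x_n\\ d_{n-1}\end{pmatrix}.$$
By the definition of $\Psi$, the vector $(1,\rho a/(\zeta-\beta))$ is an eigenvector with eigenvalue $\zeta$. The other eigenvalue is $\Pi\beta/\zeta$, which tends to $\beta<1$ as $t\to0$. For small $t$, the eigenvalues therefore lie in the closed unit disc and are uniformly separated. So the powers of the matrix are bounded uniformly in $n$ and $t$.

The initial vector $(x_1,d_0)=(1,\rho a)$ differs from the eigenvector by $O(t)$. Hence, uniformly in $n$,
$$x_n=\zeta^{n-1}+O(t),\qquad d_n=O(t),\qquad z_n=\zeta^{n-1}+O(t). \tag{20}$$

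*Step 2: the nonspreading inequality along an orbit.* The mapping $S_0$ need not be nonspreading, so we superpose several frequencies. Fix an integer $N\ge2/\kappa$ and put
$$\pi_j=\frac{2(N+1-j)}{N(N+1)}\quad(1\le j\le N),\qquad \mathcal F(x)=\sum_{j=1}^N\pi_j\cos jx .$$
Then $\mathcal F(0)=1$. Also $\mathcal F\ge-1/N$, because $1+N\mathcal F$ is a Fejér kernel.

On $X=\mathbb C^N$, take the direct sum of the models of Step 1 with parameters $t,2t,\dots,Nt$, and keep the same names for the operators. Let $\hat x_n,\hat z_n$ be the iterates starting from $\hat x_1=(\sqrt{\pi_j}/j)_{j=1}^N$. Put $\nu_n=\hat z_n-S_0\hat z_n$ and $\omega=s_3\tau t/w$.

In the $j$th coordinate, $1-S_0=ij\omega+O(t^2)$. So by (20), the $j$th coordinate of $\nu_n$ is
$$i\omega\big(\sqrt{\pi_j}\,e^{-icjt(n-1)}+O(t)\big).$$
Here $N$ is fixed, and the implied constants may depend on it. Hence, uniformly in $n,m\ge1$,
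$$\langle\nu_n,\nu_m\rangle=\omega^2\big(\mathcal F(ct(n-m))+O(t)\big).$$
By (4) and (19),
$$\begin{aligned}\mathcal N(\hat z_n,S_0\hat z_n;\hat z_m,S_0\hat z_m)&=\kappa\|\nu_n-\nu_m\|^2+2\langle\nu_n,\nu_m\rangle\\&=\omega^2\big(2\kappa+2(1-\kappa)\mathcal F(ct(n-m))+O(t)\big)\\&\ge\omega^2(\kappa+O(t)),\end{aligned}$$
and
$$\mathcal N(\hat z_n,S_0\hat z_n;0,0)=\kappa\|\nu_n\|^2=\omega^2(\kappa+O(t)).$$
Fix $t>0$ so small that Step 1 applies to $t,\dots,Nt$, that all these values of $\mathcal N$ are at least $\kappa\omega^2/2$, and that $\inf_n\|\hat x_n\|>0$. By (20), the sequences $\hat x_n$ and $\hat z_n$ are bounded.

*Step 3: the viscosity term.* Let $H_1=H_2=C=Q=X\times\mathbb R$ and $A=I$. Extend $B_1,B_2,h_1$ by zero on the last coordinate, and define $\Theta_1,\Theta_2$ by the same formula as before. Take $f=0$ and $D=\varepsilon I$, where $0<\varepsilon\le1/2$ will be fixed below. Put
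$$\ell_1=1,\qquad \ell_{n+1}=(1-\varepsilon\alpha_n)(1-w)\ell_n .$$
The numbers $\ell_n$ are positive and strictly decreasing, so the points $(\hat z_n,\ell_n)$ are distinct and nonzero. We may therefore define
$$S0=0,\qquad S(\hat z_n,\ell_n)=\Big(S_0\hat z_n+\frac{\varepsilon\alpha_n}{w(1-\varepsilon\alpha_n)}\hat x_{n+1},\ 0\Big).$$

The form $\mathcal N$ is additive over the two factors of $X\times\mathbb R$. The last coordinate contributes a nonnegative amount, since the values of $S$ vanish there. The contribution of $X$ is at least $\kappa\omega^2/2-O(\varepsilon)$, uniformly over all pairs, by Step 2 and boundedness. So $S$ is nonspreading on its domain if $\varepsilon$ is small enough. Fix such an $\varepsilon$, and extend $S$ to $H_1$ by Lemma 2.5.

We have $\Omega=\{0\}\times\mathbb R$ and $0\in\Gamma$, so Assumption 3.1 holds. Start Algorithm 3.2 from $x_1=(\hat x_1,1)$. Suppose that $x_k=(\hat x_k,\ell_k)$ for $k\le n$. Then $z_n=(\hat z_n,\ell_n)$ and
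$$v_n=\Big(\frac{\hat x_{n+1}}{1-\varepsilon\alpha_n},\,(1-w)\ell_n\Big),\qquad x_{n+1}=(1-\varepsilon\alpha_n)v_n=(\hat x_{n+1},\ell_{n+1}).$$
By induction, $x_n=(\hat x_n,\ell_n)$ for all $n$. Hence $\{x_n\}$ and $\{R_n\}$ are bounded, and $\operatorname{dist}(x_n,\Gamma)\ge\inf_k\|\hat x_k\|>0$. $\square$

Since $A=I$ in part (ii), the stepsize there is exactly (9). Part (ii) also shows that assuming bounded residuals, as in (3), does not enlarge the range (18). We close the section with three consequences.

**1.** In the stepsize range considered in [9], all three conditions in (3) can be replaced by $\beta_n\to0$, at any rate.

**Corollary 3.11.** *Suppose that Assumption 3.1, (A1) and (A2) hold, $\sup\rho_n<2$ and $\beta_n\to0$. Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to the solution of (5).*

*Proof.* Let $\rho,w,r$ be the suprema of $\rho_n,w_n,r_n$. Since $\rho<2$, (18) holds for some $\beta>0$, and $\beta_n\le\beta$ from some index on. As $x_1$ and $d_0$ are arbitrary, Theorem 3.10(i) can be applied from that index. $\square$

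**2.** Theorem 3.9 also covers undamped memory with periodic restarts.

**Corollary 3.12.** *Suppose that Assumption 3.1, (A1) and (A2) hold, and let $N\ge2$. Take $\beta_n=0$ if $n\equiv1\pmod N$ and $\beta_n=1$ otherwise. If $\rho_n=\rho$ and*
$$\rho\,(1+\sup_n\sigma_n)(N+1)^3<27/2,$$
*then $\{x_n\}$ converges strongly to the solution of (5).*

*Proof.* If $n\equiv k\pmod N$ with $1\le k\le N$, then $L_n=k\rho$ and $\tau_n=N-k$. Since $k(N+1-k)^2\le4(N+1)^3/27$, we get $\sup K_nL_n<2$. So (A3) holds. $\square$

**3.** The sufficiency results extend to demicontractive mappings. These include the nonexpansive mappings with a fixed point.

**Corollary 3.13.** *In Assumption 3.1, replace the nonspreading property by the following. There is $k\in[0,1)$ such that*
$$\|Sx-u\|^2\le\|x-u\|^2+k\|x-Sx\|^2\qquad(x\in C,\ u\in F(S)),$$
*and $I-S$ is demiclosed at zero. Suppose that $\sup w_n\le w<1-k$. Then Theorems 3.9 and 3.10(i) hold with $w_n/(1-k-w_n)$ and $w/(1-k-w)$ in place of $w_n/(1-w_n)$ and $w/(1-w)$.*

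*Proof.* We now have
$$\|v_n-p\|^2\le\|z_n-p\|^2-w_n(1-k-w_n)\|z_n-Sz_n\|^2,$$
which is the last line of (15) with the new $s_{n,3}$. The same computation shows that $(1-w)I+wS$ is quasi-nonexpansive, so $F(S)$ is closed and convex. The only other property of $S$ used in the proofs is demiclosedness. $\square$

**Remark 3.14.** Theorem 3.10(i) permits $\beta_n=\min\{\beta,\max\{0,\tilde\beta_n\}\}$ for any real numbers $\tilde\beta_n$. These may come, for example, from a Fletcher–Reeves or Polak–Ribière formula. If $h_1:C\to H_1$ is only monotone and continuous, one can replace $(\Theta_1,h_1)$ by $(\Theta_1^{h_1},0)$ and use the case $\theta=\infty$. The necessity in Theorem 3.10 concerns the bounds $\beta,\rho,w,r$; we do not claim that (A3) is necessary for each individual nonconstant parameter sequence.

## 4 Numerical example

Table 1 lists the largest admissible normalized stepsize $2(1-\beta)^3/(1+\sigma\beta^2)$ for $w=1/2$. Decimal values are rounded.

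**Table 1**

| | $\beta=0.1$ | $\beta=0.2$ | $\beta=0.5$ | $\beta=0.9$ |
|---|---|---|---|---|
| $h_1=0$ ($\sigma=1$) | 1.444 | 0.985 | $1/5$ | 0.00110 |
| $r=\theta$ ($\sigma=2$) | 1.429 | 0.948 | $1/6$ | 0.00076 |

**Example 4.1.** Let $H_1=H_2=C=Q=\mathbb R$, $Ax=2x$ and $h_2u=u$, and let $\Theta_1,\Theta_2,h_1,\phi,\varphi$ vanish. Define $Sx=0$ for $|x|\le2$ and $Sx=\operatorname{sgn}x$ for $|x|>2$.

This discontinuous mapping is nonspreading. Inequality (2) is trivial if $Sx=Sy$. If $|x|\le2<|y|$, its left side is $2$ and its right side exceeds $4$. If $x<-2$ and $y>2$, its left side is $8$ and its right side exceeds $18$. We have $\Gamma=\{0\}$.

Take $f=0$, $D=I$, $\alpha_n=1/(n+1)$, $r_n=1$, $w_n=1/2$, $\rho_n=1/5$ and the stepsize (9). Algorithm 3.2 becomes
$$d_n=\frac{x_n}{10}+\beta_nd_{n-1},\qquad y_n=x_n-d_n,\qquad x_{n+1}=\frac{n}{2(n+1)}\,(y_n+Sy_n).$$
For $\beta=1/2$, (18) holds with equality. So $x_n\to0$ for every sequence $\{\beta_n\}\subset[0,1/2]$.

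The choice $\beta_n\equiv1/2$ violates the first two conditions in (3). With $x_1=10$ and $d_0=0$, it gives
$$x_2=\frac52,\qquad x_3=\frac7{12},\qquad x_4=\frac9{160},\qquad x_5=-\frac{797}{12000}.$$
Here $|x_5|>|x_4|$, although the viscosity step points towards the solution. The memory can thus increase the distance to the solution, which is why the proof works with $E_n$ instead of $\|x_n-p\|^2$.
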